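# Efficiency of Bayesian Heuristics beyond Exponential Families

Claude

*Autonomous unpublished manuscript*

An agent follows a Bayesian heuristic if she computes her rational response to her neighbors' first actions and then applies the same rule in every later round. Rahimian and Jadbabaie showed that for exponential families with non-informative priors these rules are linear, and that identical agents on a balanced regular network reach an efficient consensus. Their argument relies on sufficient statistics that can be averaged. We study signals that have no such statistics, namely the state plus any smooth, symmetric, strongly log-concave noise. The heuristic is then nonlinear, and the influence of each agent depends on the realized signals.

For directed networks with comparable degrees and centralities, we prove that the consensus of $n$ agents has variance of order $1/n$, however slowly the network mixes. When the degrees grow, at any rate, the consensus asymptotically attains the Cramér–Rao bound of the whole group if and only if an explicit imbalance index vanishes. For identical agents on a balanced $d$-regular network, the relative loss is Efron's statistical curvature squared times a measure of neighborhood overlap, up to an error $O(d^{-3/2})$. The loss is therefore $O(1/d)$ uniformly in $n$, and this order is attained. Linear averaging of the same non-Gaussian signals loses a fixed fraction of the information on every network.

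*Key words*: social learning; Bayesian heuristics; DeGroot model; nonlinear opinion dynamics; wisdom of crowds; Pitman estimator; Cramér–Rao bound

**1. Introduction.** When Galton summarized a crowd's guesses at the weight of an ox, he reported their median rather than their mean [12]. The choice matters, because the best way to combine opinions depends on the law of their errors. A group that deliberates over a network makes such a choice at every member and in every round. If its members average, the outcome is a weighted mean of their initial opinions. If they use a rule suited to non-Gaussian errors, they do better in the first round, but they go on to apply that rule to opinions for which it was not designed. We ask whether the initial gain survives.

**1.1. Rational social learning.** With Gaussian signals and a known network, fully rational agents aggregate all their information by feasible computations [18]. In general, however, computing rational actions on a network is intractable [14]. This motivates rules that keep part of Bayesian reasoning at a much lower cost.

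**1.2. Heuristic decision making.** DeMarzo, Vayanos and Zwiebel [7] interpret DeGroot averaging [6] as the repetition of a Gaussian Bayesian update, and Golub and Jackson [13] determine when it is consistent in large societies. Rahimian and Jadbabaie [21] define Bayesian heuristics for general decision problems and derive conditions for efficient consensus in exponential families [21, Theorem 3]. Their analysis of belief exchange is extended to infinite state spaces in [3]. Related belief updates are axiomatized in [17].

For nonlinear action updates the closest work is that of Cerreia-Vioglio, Corrao and Lanzani [5], who study monotone, translation-equivariant rules. They obtain consistency from symmetry together with bounds on individual influence, and we take this strategy from them. Their sufficient conditions on the network trade its connectivity against the nonlinearity of the rule. Elboim, Peres and Peretz [9] bound the variance of the consensus without mixing assumptions, for linear updates at random times. Amir, Nazarov and Peres [2] determine the convergence time of nonlinear $\ell^p$ updates. We know of no earlier result that gives the rate $1/n$, or the Cramér–Rao constant, for nonlinear Bayesian heuristics on slowly mixing networks.

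**1.3. Our contribution.** Our main result, Theorem 3, extends the efficiency theorem of [21] beyond exponential families and makes it quantitative. Section 2 defines the imbalance index. Section 3 shows that this index gives the exact criterion in the setting of [21], where the stated regularity condition turns out not to be necessary on directed networks. Section 4 treats nonlinear heuristics. Its main step is Theorem 2: all rounds after the first, taken together, move the centrality-weighted average of the actions by only $O(1/(d\sqrt n))$. That theorem holds for a smooth subclass of the rules in [5] and needs no spectral gap. Proofs are in the appendices.

**2. The model.** There are $n\ge2$ agents on a strongly connected digraph. Agent $i$ observes the set $\mathcal N_i$, which contains $i$. We write $\deg(i)=|\mathcal N_i|$, $d=\min_i\deg(i)$ and $\mathcal N_j^{out}=\{i:j\in\mathcal N_i\}$. Private signals are independent given the state $\theta$, and the signal structures are common knowledge.

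At time zero agent $i$ takes the action $\mathbf a_{i,0}$ that is optimal given her signal. At time one she sees her neighbors' actions and takes the optimal action $f_i(\mathbf a_{j,0}:j\in\mathcal N_i)$. As in [21], the function $f_i$ is her *Bayesian heuristic*, and
$$\mathbf a_{i,t}=f_i(\mathbf a_{j,t-1}:j\in\mathcal N_i),\qquad t\ge1.\tag{1}$$

In each setting below, agent $j$ holds an amount of information $I_j>0$, and a stochastic matrix $P$ describes the updates near consensus. The stationary distribution $\pi$ of $P$ gives the *centralities*. Put
$$W_i=\sum_{j\in\mathcal N_i}I_j,\qquad W=\sum_jI_j,\qquad \beta_j=\sum_{i\in\mathcal N_j^{out}}\frac{\pi_i}{W_i}.$$
The number $\beta_j$ will be the weight of agent $j$'s evidence in the consensus. An observer of all the signals gives everyone's evidence the weight $1/W$. We define the *imbalance* $\kappa\ge0$ by
$$\kappa^2=W\sum_jI_j(\beta_j-1/W)^2 .$$

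**3. Linear updates in exponential families.** Under Assumptions 1 and 2 of [21], agent $j$ has $n_j$ samples from an exponential family with scale parameters $\sigma_j,\delta_j$, a quadratic utility and a non-informative prior. Put $I_j=n_j\delta_j$, $r_j=\delta_j/\sigma_j$ and $P_{ij}=I_j/W_i$ for $j\in\mathcal N_i$. By Corollary 1 and Lemma 2 of [21], the heuristic and the efficient action of agent $i$ are
$$\mathbf a_{i,t}=r_i\sum_{j\in\mathcal N_i}P_{ij}\frac{\mathbf a_{j,t-1}}{r_j},\qquad \mathbf a_i^\star=r_i\sum_j\frac{I_j}{W}\frac{\mathbf a_{j,0}}{r_j}.\tag{2}$$

PROPOSITION 1 (**Exact efficiency on directed networks**). *The actions in (2) converge. As functions of the initial actions, the limits coincide if and only if $r_i$ is constant. They equal the efficient actions if and only if $\kappa=0$, or equivalently*
$$\sum_{i\in\mathcal N_j^{out}}I_i/W_i=1\quad\text{for all }j.\tag{3}$$

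Condition (3) appears as equation (22) in the proof of [21, Theorem 3]. There it is reduced to the requirement that all in- and out-neighborhoods hold equal information. The reduction uses reversibility and does not extend to all digraphs.

EXAMPLE 1 (**An efficient irregular network**). Take four identical agents with $\mathcal N_1=\{1,2\}$, $\mathcal N_3=\{3,4\}$ and $\mathcal N_2=\mathcal N_4=\{1,2,3,4\}$. Each sum in (3) is $\frac12+\frac14+\frac14$, so the consensus is efficient although the degrees differ.

**4. Nonlinear updates.** We now leave the exponential family. Fix $K\ge1$. The letters $C,c$ denote positive constants that depend only on the constants in our assumptions. They never depend on the network or on time.

ASSUMPTION 1 (**Location signal-utility structure**). *Agent $j$ observes $\mathbf s_j=\theta+\xi_j\in\mathbb R$, where the $\xi_j$ are independent with densities proportional to $e^{-V_j}$. Each $V_j$ is even and $C^4$, with $1/K\le V_j''\le K$ and $|V_j'''|,|V_j''''|\le K$. Priors are flat, and the utility is $-(a-\theta)^2$.*

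The noise laws may differ across agents. An example is the equal mixture of $N(b,1)$ and $N(-b,1)$ with $0<b<1$. The only one-parameter exponential families in this class are Gaussian [11]. Let $\psi_j=V_j'$, and let $I_j=\mathbb E\psi_j(\xi_j)^2=\mathbb E\psi_j'(\xi_j)\in[1/K,K]$ be the Fisher information.

By symmetry $\mathbf a_{j,0}=\mathbf s_j$. Hence the Bayesian heuristic is the Pitman estimator [20] of the neighborhood:
$$f_i(x)=\frac{\int y\exp\{-\sum_{j\in\mathcal N_i}V_j(y-x_j)\}\,dy}{\int \exp\{-\sum_{j\in\mathcal N_i}V_j(y-x_j)\}\,dy}.\tag{4}$$
We set $P_{ij}=\partial_jf_i(0)$. This equals $I_j/W_i$ for Gaussian signals and $1/\deg(i)$ for identical noise laws, when $j\in\mathcal N_i$.

THEOREM 1 (**Nonlinear updates and consensus**). *Under Assumption 1 there is $K_1=K_1(K)$ such that, for all $i$, all $j\in\mathcal N_i$, and all $x\in\mathbb R^n$ and $z\in\mathbb R$:*

(A1) $f_i(-x)=-f_i(x)$ *and* $f_i(x+z\mathbb 1)=f_i(x)+z$;

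(A2) $1/K_1\le\deg(i)\,\partial_jf_i(x)\le K_1$;

(A3) $|\partial_jf_i(x)-P_{ij}|\le K_1P_{ij}\big(x_j^2+\sum_kP_{ik}x_k^2\big)$.

*For any $C^1$ rules with these properties, the actions (1) started from the signals converge to a consensus $\mathbf a_\infty$, and $\mathbb E\mathbf a_\infty=\theta$.*

**4.1. The effect of the later rounds.** Linear updates conserve $\sum_i\pi_i\mathbf a_{i,t}$. Nonlinear updates need not, and on a ring their deviations act for order $n^2$ rounds. Moreover, a large network contains regions with extreme signals, where the updates are far from linear. We show that the total effect is small nevertheless.

ASSUMPTION 2 (**Comparable degrees and centralities**). *For all $i,j$ we have $\deg(i)\le Kd$ and $\pi_i\le K\pi_j$.*

Call a digraph *balanced* if $|\mathcal N_i^{out}|=\deg(i)$ for all $i$. Undirected graphs are balanced. With identical noise laws a balanced digraph has $\pi_i\propto\deg(i)$, so the second condition follows from the first. Rings, grids and networks with single-edge bottlenecks are all allowed.

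THEOREM 2 (**Approximate conservation and wisdom**). *Let the signals be as in Assumption 1, and let $\mathbf a_{i,0}=\mathbf s_i$. For any $C^1$ rules satisfying (A1)–(A3) and Assumption 2,*
$$\mathbb E\Big(\mathbf a_\infty-\sum_i\pi_i\mathbf a_{i,1}\Big)^2\le\frac{C}{nd^2}\qquad\text{and}\qquad\mathbb E(\mathbf a_\infty-\theta)^2\le\frac Cn .$$

The proof represents influence by a random walk that runs backward in time. Away from extreme opinions, this walk is close in law to the walk with matrix $P$. Inside a region of extreme opinions we use only that probabilities are at most one. Such a region can then amplify influence only polynomially in its size, and it is rare enough to compensate.

**4.2. Consensus and efficiency.** The Cramér–Rao bound for the whole group is $1/W$. We measure the *loss* of the consensus by
$$L=W\,\mathbb E(\mathbf a_\infty-\theta)^2-1\ge0 .$$
Let $\mathbf a^\star$ be the optimal action given all the signals. For identical noise laws, with score $\psi$ and information $I$, put
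$$\gamma^2=\frac{\operatorname{Var}\psi'(\xi)}{I^2},\qquad q=\frac1n\sum_{j,k}\big[(P^TP)_{jk}\big]^2 .$$
Here $\gamma\ge0$ is Efron's statistical curvature [8], which vanishes only for Gaussian noise. The number $q$ measures the overlap of neighborhoods: in a $d$-regular network, $d^2(P^TP)_{jk}$ counts the agents who hear both $j$ and $k$.

THEOREM 3 (**Efficiency of consensus**). *Under Assumptions 1 and 2, the Bayesian heuristics satisfy the following.*

(i) *$L\le C$ and $|\sqrt L-\kappa|\le C/\sqrt d$. Also, $\big(W\,\mathbb E(\mathbf a_\infty-\mathbf a^\star)^2\big)^{1/2}$ differs from $\sqrt L$ by at most $C/\sqrt n$. Hence, along any sequence of groups with $K$ fixed and $d\to\infty$, the consensus is asymptotically efficient if and only if $\kappa\to0$.*

(ii) *If the noise laws are identical and (3) holds, then $q\le1/d$ and*
$$\big|\sqrt L-\gamma\sqrt q\big|\le C/d .$$
*In particular, $L=\gamma^2q+O(d^{-3/2})$.*

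For identical noise laws $\beta_j=\pi_j/I$, so $\kappa^2=n\sum_j\pi_j^2-1$. This gives the following case.

COROLLARY 1 (**Balanced networks with i.i.d. signals**). *Under Assumption 1 with identical noise laws, consider balanced digraphs with degrees in $[d,Kd]$. Then $\kappa$ is the coefficient of variation of the degrees. On every balanced $d$-regular network, of any size,*
$$\frac1{nI}\le\operatorname{Var}\mathbf a_\infty\le\frac1{nI}\Big(1+\frac{\gamma^2}d+\frac C{d^{3/2}}\Big).$$

EXAMPLE 2 (**Rings and complete networks**). Let $\mathcal N_i=\{i,\dots,i+d-1\}$ modulo $n$, with $n\ge2d$. Then $q=d^{-4}\sum_{|r|<d}(d-|r|)^2=(2d^2+1)/(3d^3)$, so $L=2\gamma^2/(3d)+O(d^{-3/2})$. The order $1/d$ is thus attained for every non-Gaussian law. On the complete network $q=1/n$, and we recover the classical second-order loss $\gamma^2/n$ of centralized estimation [8].

EXAMPLE 3 (**Mixed populations**). Suppose the network is undirected and every neighborhood contains the same number of agents with each noise law. Then $P_{ij}=\omega_j$ for $j\in\mathcal N_i$, where $\omega_j$ depends only on the law of $\xi_j$. Thus $\pi\propto\omega$, and by (A2) Assumption 2 holds with a larger constant. Both $W_i$ and $\beta_j$ are constant. Since $\sum_jI_j\beta_j=1$, we get $\kappa=0$ and $L\le C/d$.

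REMARK 1 (**Comparison with averaging**). With identical noise laws, every linear unbiased aggregate has loss at least $I\operatorname{Var}\xi-1$, which is positive unless the noise is Gaussian. So on balanced regular networks whose degree exceeds a threshold depending only on the noise law, the Bayesian heuristic is more accurate than every DeGroot rule.

REMARK 2 (**The role of symmetry**). Evenness cannot simply be dropped. If a common noise law has mean zero and mode $m\ne0$, then (4) is computed with $V(x_j-y)$, and on $d$-regular networks $b=f_i(0)\to-m$ as $d\to\infty$. Monotonicity and equivariance give $\min_j\mathbf s_j+tb\le\mathbf a_{i,t}\le\max_j\mathbf s_j+tb$. For large $d$ the actions therefore diverge.

**5. Conclusions.** Bayesian heuristics can be asymptotically efficient without sufficient statistics. The first round turns the signals into local averages of their scores, with an error governed by curvature. The later rounds then average these almost linearly, however long they take. The same imbalance index decides exact efficiency in exponential families and asymptotic efficiency outside them. For bounded degrees we obtain the order of the variance but not its constant. Heavy-tailed noise and networks with very unequal degrees or centralities remain open.

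## Appendix A: Proof of Proposition 1.

The matrix $P$ is primitive, so $\mathbf a_{i,t}\to r_i\sum_j\pi_j\mathbf a_{j,0}/r_j$. These limits coincide exactly when $r_i$ is constant. They equal $\mathbf a_i^\star$ exactly when $\pi_j=I_j/W$ for all $j$, and (3) is the stationarity equation for this vector. Finally, $\pi^TP=\pi^T$ gives $\beta_j=\pi_j/I_j$, so the same condition is equivalent to $\kappa=0$. $\square$

## Appendix B: Proof of Theorem 1.

Property (A1) follows from (4) by a change of variables. Fix $i$, $j\in\mathcal N_i$ and $x$. Put $N=\deg(i)$ and $\rho^2=N^{-1}\sum_kx_k^2$, where $k$ ranges over $\mathcal N_i$.

For $s\in\mathbb R$, let $m(s)$ solve $\sum_k\psi_k(m-sx_k)=0$. Differentiating once and twice gives
$$\sum_kV_k''\cdot(m'-x_k)=0,\qquad m''\sum_kV_k''=-\sum_kV_k'''\cdot(m'-x_k)^2 .$$
Hence $|m'|\le C\rho$ and $|m''|\le C\rho^2$. The functions $w_k(s,z)=V_k''(m(s)-sx_k+z/\sqrt N)$ therefore satisfy
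$$|\partial_sw_k|\le C(\rho+|x_k|),\qquad|\partial_s^2w_k|\le C(\rho^2+x_k^2).$$

Substitute $y=m(s)+z/\sqrt N$ in the posterior (4) at the profile $sx$. Then $z$ has density proportional to $e^{-U}$, where $U(0)=U'(0)=0$ and $U''=N^{-1}\sum_kw_k$. Thus
$$z^2/(2K)\le U\le Kz^2/2,\qquad|\partial_sU|\le C\rho z^2,\qquad|\partial_s^2U|\le C\rho^2z^2.\tag{5}$$
Differentiating (4) gives $\partial_jf_i(sx)=\operatorname{Cov}(y,\psi_j(y-sx_j))$, that is,
$$g(s):=N\partial_jf_i(sx)=\operatorname{Cov}(z,\varphi(z)),\qquad\varphi(z)=\int_0^zw_j(s,u)\,du .$$
By (5), $c\le\operatorname{Var}z\le C$. Since $1/K\le\varphi'\le K$, this proves (A2).

Now differentiate $g$ twice under the integral sign. Every term contains $\partial_s^2\varphi$, or $\partial_s^2U$, or both $\partial_s\varphi$ and $\partial_sU$, or two factors $\partial_sU$. By (5) all moments of $z$ are bounded, so $|g''|\le C(\rho^2+x_j^2)$. As $f_i$ is odd, $g$ is even and $g'(0)=0$. Hence $|g(1)-g(0)|\le C(\rho^2+x_j^2)$, which together with (A2) gives (A3).

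For rules satisfying (A1) and (A2), we have $f(x)=\big(\int_0^1\nabla f(sx)\,ds\big)x$. The matrix in parentheses is stochastic and is at least $cP$ entrywise. All entries of $P^n$ are positive, so every $n$ rounds shrink the range of the actions by a fixed factor. The ranges are nested, which gives consensus. Finally, $\mathbf a_\infty-\theta$ is odd in $\xi$ and bounded by $\max_j|\xi_j|$ in absolute value, so it has mean zero. $\square$

## Appendix C: Proof of Theorem 2.

Write $x_t(i)=\mathbf a_{i,t}-\theta$, so that $x_0=\xi$ and $x_t=f(x_{t-1})$. Each $x_t(i)$ is odd in $\xi$ and so has mean zero. The Jacobians $Q_t=\nabla f(x_{t-1})$ are stochastic and satisfy $Q_t\le CP$ entrywise. We write $\|\cdot\|_r$ for the $L^r$ norm over the signals.

Since $V_j''\ge1/K$, the Poincaré and Gaussian concentration inequalities hold [4, Chapters 4 and 5]:
$$\operatorname{Var}g(\xi)\le K\,\mathbb E|\nabla g|^2,\qquad\mathbb P(|g-\mathbb Eg|>y)\le2e^{-y^2/(2K\ell^2)}\ \text{ if }|\nabla g|\le\ell.\tag{6}$$
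By Assumption 2 and stationarity, the column sums of every power of $P$ are at most $K$. In particular, $|\mathcal N_j^{out}|\le Cd$.

**C.1. Three estimates.** For $r\in\{2,4\}$ define the local disagreement
$$D^{(r)}_t(i)=\sum_jP_{ij}|x_{t-1}(j)-x_t(i)|^r .$$
The first lemma uses a Cole–Hopf transformation to compare the dynamics with $P$.

LEMMA 1 (**Dissipation**). *There is a constant $\lambda\ge2$ such that, with $\Psi_r(y)=(e^{\lambda|y|}-1)^r$, the following hold coordinatewise for $r\in\{2,4\}$ and $|\mu|\ge\lambda$:*
$$|x_t-Px_{t-1}|\le CD_t^{(2)},\qquad e^{\mu x_t}\le Pe^{\mu x_{t-1}},\qquad\Psi_r(x_t)+D_t^{(r)}\le P\Psi_r(x_{t-1}).$$
*In particular, $\mathbb Ee^{\mu|x_t(i)|}\le C_\mu$ for all $\mu$, $t$ and $i$.*

*Proof.* Let $\rho^2=\sum_jP_{ij}x_j^2$. For $0\le s\le1$, (A2) and (A3) give
$$|\partial_jf_i(sx)-P_{ij}|\le CP_{ij}\min(1,x_j^2+\rho^2)\le CP_{ij}(|x_j|+\rho).$$
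Integrating, $|f_i(x)-(Px)_i|\le C\rho^2$. Translating by $x_t(i)$ gives the first claim.

For the second, by (A1) it suffices to take $\mu>0$ and $\sum_jP_{ij}e^{\mu x_j}=1$, and to prove $f_i(x)\le0$. Put $y_j=\max(x_j,-2/\mu)$. Then $e^{\mu x_j}-1\ge\mu y_j+\mu^2y_j^2/16$, so $(Py)_i\le-(\mu/16)\sum_jP_{ij}y_j^2$. By monotonicity,
$$f_i(x)\le f_i(y)\le(C-\mu/16)\sum_jP_{ij}y_j^2\le0$$
once $\mu\ge\lambda:=\max(2,16C)$. Iterating this inequality gives the moment bound.

For the third, use the elementary inequality
$$b_+^r\ge a_+^r+ra_+^{r-1}(b-a)+|b_+-a_+|^r$$
with $a=e^{\lambda f_i(x)}-1$ and $b=e^{\lambda x_j}-1$. Average over $j$ with weights $P_{ij}$. The middle term has nonnegative average by the second claim, and $|b_+-a_+|\ge\lambda|(x_j)_+-f_i(x)_+|$. Now add the same inequality for $-x$, and use
$$|u-v|^r\le2^{r-1}\big(|u_+-v_+|^r+|u_--v_-|^r\big).\qquad\square$$

The next lemma follows Nash's method [19].

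LEMMA 2 (**Spreading**). *For $1\le s\le d^2n^2$, every entry of $P^s$ is at most $C\min(1/d,\,d/\sqrt s)$.*

*Proof.* The largest entry of $P^s$ is nonincreasing in $s$, which gives the bound $C/d$.

Let $|g|_\pi^2=\sum_in\pi_ig_i^2$, and let $H$ be $P$ or its adjoint $P^*$ for this norm. Then $H$ is stochastic with stationary distribution $\pi$. Its nonzero entries, which include the diagonal, are at least $c/d$. The variance of $g$ under row $i$ is at least $H_{ii}\sum_jH_{ij}(g_i-g_j)^2$. Therefore
$$|g|_\pi^2-|Hg|_\pi^2\ge cd^{-2}\sum_i\sum_{j\in\mathcal N_i}(g_i-g_j)^2 .$$

Take $g=H^se_j$, where $e_j$ is a coordinate vector, and put $a_s=|g|_\pi^2$ and $b=\max g$. Then $\sum_ig_i\le K^2$ and $a_s\le Kb$. At most $2K^2/b$ agents have $g_i>b/2$. If $a_s>2K^3/n$, some agent has $g_i\le b/2$, and an undirected path of at most $2K^2/b$ edges joins a maximizer to such an agent. Cauchy–Schwarz along this path gives $a_s-a_{s+1}\ge cd^{-2}a_s^3$, and hence $a_{s+1}^{-2}-a_s^{-2}\ge cd^{-2}$.

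Since $a_s$ is nonincreasing, $a_s\le C(1/n+d/\sqrt s)$. The lemma follows from $(P^{2s})_{ij}\le K|P^{*s}e_i|_\pi|P^se_j|_\pi$ and the monotonicity of the largest entry. $\square$

LEMMA 3 (**Initial decay for bounded degrees**). *Given $d_0$ and $h>0$, there is $\tau\ge1$, independent of the network, such that $\max_i\mathbb E\Psi_4(x_\tau(i))\le h/2$ whenever $d\le d_0$ and $n\ge\tau$.*

*Proof.* Fix $0<\eta<1$. For $t<t'\le n$, the gradient of $(P^{t'-t}x_t)(j)$ is a probability vector with entries at most $C^{t+1}d_0/\sqrt{t'}$, by Lemma 2. By (6) we can therefore choose $0=t_0<\dots<t_N=\tau$, with $N=\lceil1/\eta\rceil$ and independently of the network, so that
$$\|(P^{t_{l+1}-t_l}x_{t_l})(j)\|_2\le\eta\quad\text{for all }l,j,\text{ provided }n\ge\tau .$$

Fix $i$, and let $\nu_t$ be row $i$ of $P^{\tau-t}$. Telescoping Lemma 1 gives $\sum_{t=1}^\tau\mathbb E\,\nu_t\cdot D^{(2)}_t\le\mathbb E\,\nu_0\cdot\Psi_2(\xi)\le C$. So some interval $(t_l,t_{l+1}]$ contributes at most $C\eta$ to this sum. With $t'=t_{l+1}$, the first claim of Lemma 1 gives
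$$|x_{t'}-P^{t'-t_l}x_{t_l}|\le C\sum_{t_l<t\le t'}P^{t'-t}D_t^{(2)} .$$
Hence $\mathbb E\,\nu_{t'}\cdot|x_{t'}|\le C\eta$. Since $\Psi_4(y)\le C|y|^{1/2}e^{4\lambda|y|}$, Lemma 1 and Cauchy–Schwarz yield
$$\mathbb E\Psi_4(x_\tau(i))\le\mathbb E\,\nu_{t'}\cdot\Psi_4(x_{t'})\le C\sqrt\eta .$$
Take $\eta$ small. $\square$

**C.2. Influence as a random walk.** Fix the signals and times $1\le\tau\le\tau'<T$. A *point* is a pair $(t,i)$ with *level* $t\in[\tau',T]$. Consider a walk that moves from $(t,i)$ to $(t-1,j)$ until it reaches level $\tau'$. Under the law $\mathsf P$, with expectation $\mathsf E$, this step has probability $P_{ij}$. Under the law $\mathsf Q$ it has probability $(Q_t)_{ij}$. Unless a starting point is indicated, the walk starts at level $T$ with law $\pi$. By the chain rule,
$$v(j):=\frac{\partial(\pi\cdot x_T)}{\partial x_{\tau'}(j)}=\mathsf Q\big(\text{the walk ends at }(\tau',j)\big).$$

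Let $\zeta=(Q_t)_{ij}/P_{ij}$ be the likelihood ratio of one step from $(t,i)$. Then $\zeta\le C$ and $\mathsf E\zeta=1$. Property (A3), translated by $x_t(i)$, gives $\mathsf E(\zeta-1)^2\le CD_t^{(4)}(i)$. Hence there is a constant $h>0$, fixed from now on, such that
$$\mathsf E\zeta^8\le\exp\big(D^{(4)}_t(i)/(2h)\big).\tag{7}$$
Put $Y_j=\Psi_4(x_\tau(j))$ and $M(t,i)=(P^{t-\tau}Y)(i)$. Call a point $w$ of level above $\tau'$ *bad* if $M(w)>h$.

The next lemma uses Khasminskii's moment argument [16]. It is a discrete analogue of the passage from Carleson conditions to reverse Hölder inequalities in [10].

LEMMA 4 (**Comparison away from bad points**). *Let $R$ be a set of points containing all the bad ones. Stop the walk as soon as it is in $R$ or at level $\tau'$, and let $Z$ be the product of the ratios $\zeta$ until then. For every starting point $w$,*
$$\mathsf E_wZ^4\le1+\min(1,M(w)/h).$$

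*Proof.* Let $A$ be the sum of $D^{(4)}$ over the points visited strictly before stopping. Telescoping Lemma 1 gives $\mathsf E_wA\le M(w)$. Also $A=0$ if $w$ is bad, so $\mathsf E_wA\le h$ for all $w$. Ordering the $k$ factors of $A^k$ in time and using the Markov property gives $\mathsf E_wA^k\le k!\,h^{k-1}\mathsf E_wA$. Thus $\mathsf E_we^{A/(2h)}\le1+\mathsf E_wA/h$. By (7), $\mathsf E_w[Z^8e^{-A/(2h)}]\le1$. Cauchy–Schwarz completes the proof. $\square$

We treat two cases in parallel, with a constant $d_0$ chosen below.

* *Large degrees, $d>d_0$.* Take $\tau=\tau'=1$.
* *Bounded degrees, $d\le d_0$.* Take $\tau$ from Lemma 3, and a constant $\tau'$ chosen below. We may assume $n\ge\tau$. Indeed, $\nabla(\pi\cdot x_t)$ is a probability vector, so (6) gives $\|\pi\cdot x_t\|_2^2\le K$ for all $t$, which proves the theorem for bounded $n$.

In the first case the constants below do not depend on $d_0$. In the second they may depend on $d_0$ and $\tau$, but they do not depend on $\tau'$ until Section C.5.

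The variable $Y_j$ depends only on the signals of agents $l$ with $(P^\tau)_{jl}>0$. Write $j\sim j'$ if these sets meet. In both cases,
$$\#\{j':j'\sim j\}\le Cd^2,\qquad\|Y_j\|_r\le C_rd^{-2},\qquad\mathbb EY_j\le h/2.\tag{8}$$
The first bound follows from the bounds on in- and out-degrees. For bounded degrees the others follow from Lemmas 1 and 3. For large degrees, use (6) with $|\nabla f_j|^2\le C/d$ and $\Psi_4(y)\le\lambda^4y^4e^{4\lambda|y|}$, and take $d_0$ large.

By greedy coloring, the $Y_j$ split into at most $Cd^2$ classes of independent variables. The Marcinkiewicz–Zygmund inequality in each class and (8) give, for $r\ge2$ and real numbers $b_j$,
$$\Big\|\sum_jb_j(Y_j-\mathbb EY_j)\Big\|_r\le C_r\Big(\sum_jb_j^2\Big)^{1/2}.\tag{9}$$

Let $T_*=\tau+d^2n^2$, and take $T>\max(T_*,\tau')$. Let $\Omega$ be the event that $M(T_*,i)\le h$ for all $i$. On $\Omega$ there are no bad points above level $T_*$. Lemma 2, (9) with $r=8$, and a union bound give
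$$\mathbb P(\Omega^c)\le Cn^{-3}.\tag{10}$$

**C.3. Covering the bad points.** A *test* is a triple $\alpha=(t,i,k)$, with $\tau'<t\le T_*$ and an integer $k\ge0$, for which the set
$$S_\alpha=\{j:2^{-k-1}<(P^{t-\tau})_{ij}\le2^{-k}\}$$
is nonempty. Its *location* is $(t,i)$ and its *scale* is $k$. It *fails* if
$$\sum_{j\in S_\alpha}(P^{t-\tau})_{ij}(Y_j-\mathbb EY_j)>\frac h{4(k+1)^2}.$$
By (8), every bad point of level at most $T_*$ is the location of a failed test. The squares of the coefficients above sum to at most $2^{-k}$. So by (9) with $r=200$, the failure probability satisfies $\varepsilon_\alpha\le C2^{-90k}$.

By Lemma 2, a test of scale $k$ satisfies
$$d\le C2^k,\qquad t-\tau\le Cd^24^k\le C2^{4k}.\tag{11}$$
Since column sums are at most $K$, a given agent lies in $S_\alpha$ for at most $C2^{5k}$ tests of scale $k$.

Say that tests $\alpha,\alpha'$ *overlap* if $j\sim j'$ for some $j\in S_\alpha$ and $j'\in S_{\alpha'}$. For $\alpha$ of scale $k$, let $R_\alpha$ be the set of locations of all tests of scale at most $k$ that overlap $\alpha$. This set is deterministic. At any one location, the tests of scale at most $k$ involve at most $2^{k+1}$ agents in total. Combining these counts with (8) and (11), we obtain three facts:

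* $|R_\alpha|\le C2^{8k}$;
* each point belongs to $R_\alpha$ for at most $C2^{8k}$ tests $\alpha$ of scale $k$;
* all points of $R_\alpha$ have level at most $\tau+C2^{4k}$.

Let $p(b,w)$ be the $\mathsf P$-probability that the walk from $b$ visits $w$ at a later step. Its sum over the points $b$ of any one level is at most $K$. Therefore
$$\delta:=\max_w\sum_\alpha\varepsilon_\alpha^{1/3}|R_\alpha|^{4/3}\sum_{b\in R_\alpha}p(b,w)\le C\sum_k2^{(-30+32/3+8+4)k}\le C\max\big(d,(\tau'-\tau)^{1/4}\big)^{-7}.\tag{12}$$
Here $k$ ranges over the scales that occur, and the last step uses (11).

We now select tests as in Vitali's covering lemma. Go through the failed tests in order of decreasing scale, breaking ties by a fixed rule, and keep each one that overlaps none of those already kept. Call the resulting family $\mathcal D$, and put $R=\bigcup_{\alpha\in\mathcal D}R_\alpha$. Every failed test overlaps a kept test of at least its own scale. So on $\Omega$ the set $R$ contains all bad points.

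Tests that pairwise do not overlap depend on disjoint sets of signals. Hence for distinct tests $\alpha_1,\dots,\alpha_m$,
$$\mathbb P(\alpha_1,\dots,\alpha_m\in\mathcal D)\le\prod_l\varepsilon_{\alpha_l}.\tag{13}$$

**C.4. Summing over paths.** We claim that
$$\mathbb E\sum_jv(j)^2/\pi_j\le1+Cd^{-2}.\tag{14}$$
The proof is a self-avoiding expansion, in the spirit of those used for random operators [1]. Work on $\Omega$, and assign to each $w\in R$, by a fixed rule, a test $\alpha(w)\in\mathcal D$ with $w\in R_{\alpha(w)}$.

Given a path ending at $(\tau',j)$, let $a_1$ be its first point in $R$. Let $\alpha_1=\alpha(a_1)$, and let $b_1$ be the *last* point of the path in $R_{\alpha_1}$. Let $a_2$ be its first point in $R$ after $b_1$, and continue in this way. This produces a *skeleton* $(a_1,b_1,\dots,a_m,b_m)$, with $m\ge0$, whose tests $\alpha_l=\alpha(a_l)$ are distinct. Put $a_{m+1}=(\tau',j)$, and split $v=\sum_mv_m$ according to $m$.

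Under $\mathsf P$ the endpoint has law $\pi$. By Cauchy–Schwarz and Lemma 4,
$$\sum_jv_0(j)^2/\pi_j\le\mathsf EZ^2\le1+\pi\cdot Y/h.\tag{15}$$

For $b\in R$, let $G(b,a)$ be the $\mathsf Q$-probability that $a$ is the first point after $b$ lying in $R$ or at level $\tau'$. Let $g(b,a)$ be the $\mathsf P$-expectation, over the same event, of the fourth power of the likelihood ratio. Use the symbol $b_0$ for the start at level $T$, with $p(b_0,(t,i))=\pi_i$ and the same definitions of $G$ and $g$. Hölder's inequality, Lemma 4, and the bound $\zeta\le C$ for the first step give
$$G(b,a)\le p(b,a)^{3/4}g(b,a)^{1/4},\qquad\sum_ag(b,a)\le C_0 .$$

Bound the probability of each passage from $a_l$ to $b_l$ by one. By the Markov property, a given skeleton and endpoint then have $\mathsf Q$-probability at most $\prod_{l=0}^mG(b_l,a_{l+1})$. Hölder's inequality over the skeletons gives $v_m(j)\le U_m(j)^{3/4}\tilde U_m(j)^{1/4}$, where
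$$U_m(j)=\sum_{\text{skeletons}}\ \prod_{l=0}^mp(b_l,a_{l+1})\prod_{l=1}^m|R_{\alpha_l}|^{1/3},\qquad\tilde U_m(j)=\sum_{\text{skeletons}}\ \prod_{l=0}^mg(b_l,a_{l+1})\prod_{l=1}^m|R_{\alpha_l}|^{-1}.$$
Set $v_m$, $U_m$ and $\tilde U_m$ equal to zero outside $\Omega$.

Summing successively over $j,b_m,a_m,\dots,b_1,a_1$ gives $\sum_j\tilde U_m(j)\le C_0^{m+1}$.

To bound $U_m(j)$, enlarge its sum to all distinct tests $\alpha_l$ and all $a_l,b_l\in R_{\alpha_l}$, inserting the indicator of $\{\alpha_1,\dots,\alpha_m\in\mathcal D\}$. This indicator is then the only random factor. Apply Minkowski's inequality, (13), and $p(b_0,a_1)\le K\pi_j$. Summing over $(\alpha_l,a_l,b_l)$ for $l=1,\dots,m$ in turn, each sum contributes at most $\delta$. Thus $\|U_m(j)\|_3\le K\pi_j\delta^m$. By Cauchy–Schwarz,
$$\mathbb E\sum_j\frac{v_m(j)^2}{\pi_j}\le\Big(\mathbb E\sum_j\frac{U_m(j)^3}{\pi_j^2}\Big)^{1/2}\Big(\mathbb E\sum_j\tilde U_m(j)\Big)^{1/2}\le C(C_0\delta^3)^{m/2}.\tag{16}$$

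By (12) we can arrange $C_0\delta^3\le1/16$, by choosing $d_0$ in the first case and then $\tau'$ in the second. The square roots of (16), summed over $m\ge1$, are then at most $C\delta^{3/4}\le Cd^{-2}$. With (15), (8) and the triangle inequality, the contribution of $\Omega$ to (14) is at most $1+Cd^{-2}$.

Outside $\Omega$ we use $\sum_jv(j)^2/\pi_j\le Kn$. By (10) this contributes at most $Cn^{-2}\le Cd^{-2}$. This proves (14), uniformly in $T$.

**C.5. From influence to variance.** If $H$ is stochastic and $\pi^TH\le C\pi^T$, Cauchy–Schwarz gives, for every vector $u$,
$$|u^TH|^2\le\sum_j(\pi^TH)_j\sum_i\frac{u_i^2}{\pi_i}H_{ij}\le\frac Cn\sum_i\frac{u_i^2}{\pi_i}.\tag{17}$$
Taking $u=\pi$ and $H=Q_1$, we get $\|\pi\cdot x_1\|_2^2\le C/n$ from (6).

For large degrees, the centered variable $\pi\cdot(x_T-x_1)$ has gradient $(v-\pi)^TQ_1$. Also $\sum_i(v(i)-\pi_i)^2/\pi_i=\sum_iv(i)^2/\pi_i-1$. So (6), (14) and (17) give $\|\pi\cdot(x_T-x_1)\|_2^2\le C/(nd^2)$.

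For bounded degrees, take $u=v$ and $H=Q_{\tau'}\cdots Q_1\le C^{\tau'}P^{\tau'}$. This gives $\|\pi\cdot x_T\|_2^2\le C/n$, and the same conclusion follows because $d\le d_0$.

Letting $T\to\infty$ and using Fatou's lemma proves the first bound of the theorem. The second follows from the first and the bound on $\pi\cdot x_1$. $\square$

## Appendix D: Proof of Theorem 3.

*The first round.* Fix $i$ and let $N=\deg(i)$. Let $A_i$, $B_i$, $\Gamma_i$ and $\bar I_i$ be the averages over $j\in\mathcal N_i$ of $\psi_j(\xi_j)$, $\chi_j:=\psi_j'(\xi_j)-I_j$, $\psi_j''(\xi_j)$ and $I_j$, respectively. The first three are averages of independent centered variables, so their $L^6$ norms are at most $CN^{-1/2}$.

Use the notation of Appendix B with $x=\xi$ and $s=1$. The mode $m$ satisfies $|m|\le K|A_i|$, and Taylor's formula gives
$$0=A_i-m(\bar I_i+B_i)+\tfrac12m^2\Gamma_i+O(|m|^3),\qquad\bar I_i+B_i\ge1/K .$$
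The posterior mean of $U'(z)$ is zero, and $U'(z)=U''(0)z+\frac12U'''(0)z^2+O(|z|^3/N)$. Moreover, $|U'''(0)|\le(|\Gamma_i|+K|m|)/\sqrt N$. Therefore
$$|x_1(i)-m|\le C(|\Gamma_i|+|m|)/N+CN^{-3/2}.$$
Together these give the classical expansion
$$x_1(i)=\frac{A_i}{\bar I_i}-\frac{A_iB_i}{\bar I_i^2}+E_i,\qquad\|A_iB_i\|_2\le\frac CN,\qquad\|E_i\|_2\le\frac C{N^{3/2}}.\tag{18}$$
Each of the three terms is odd in $\xi$, hence centered.

*Averaging over the network.* If each $F_i$ is a centered function of $(\xi_j)_{j\in\mathcal N_i}$, then
$$\Big\|\sum_i\pi_iF_i\Big\|_2^2\le\frac{Cd}n\max_i\|F_i\|_2^2.\tag{19}$$
To see this, take Hoeffding's orthogonal decomposition $F_i=\sum_{\emptyset\ne S\subseteq\mathcal N_i}F_{i,S}$ [15]. For each nonempty $S$, the agents $i$ with $S\subseteq\mathcal N_i$ have total centrality at most $Cd/n$. So $\|\sum_i\pi_iF_{i,S}\|_2^2\le(Cd/n)\sum_i\pi_i\|F_{i,S}\|_2^2$, and summing over $S$ gives (19).

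Write $x_\infty=\mathbf a_\infty-\theta$ and $\Xi=\sum_i\pi_iA_iB_i/\bar I_i^2$. Theorem 2, (18) and (19) give
$$x_\infty=\sum_j\beta_j\psi_j(\xi_j)-\Xi+E,\qquad\|\Xi\|_2^2\le\frac C{nd},\qquad\|E\|_2^2\le\frac C{nd^2}.\tag{20}$$

*Part (i).* Since $W\le Kn$, Theorem 2 gives $L\le C$. Let $\Sigma=\sum_j\psi_j(\xi_j)$, so that $\mathbb E\Sigma^2=W$. The gradient of $\pi\cdot x_T$ sums to one, so integration by parts gives $\mathbb E[(\pi\cdot x_T)\Sigma]=1$. By dominated convergence $\mathbb E[x_\infty\Sigma]=1$, and hence
$$L=W\,\|x_\infty-\Sigma/W\|_2^2.\tag{21}$$
By independence, $W\|\sum_j(\beta_j-1/W)\psi_j(\xi_j)\|_2^2=\kappa^2$. The triangle inequality in (20) now gives $|\sqrt L-\kappa|\le C/\sqrt d$.

Applying (18) to an observer of all $n$ signals gives $\|\mathbf a^\star-\theta-\Sigma/W\|_2\le C/n$. With (21), this proves the comparison with $\mathbf a^\star$.

*Part (ii).* Condition (3) says that $P$ is doubly stochastic, so $\pi_j=1/n$ and $\beta_j=1/W$. The matrix $H=P^TP$ is stochastic with entries at most $1/d$, whence $q\le1/d$. We have
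$$\Xi=\frac1{nI^2}\sum_{j,k}H_{jk}\,\psi(\xi_j)\chi_k .$$
The products $\psi(\xi_j)\chi_k$ are pairwise orthogonal. If two of them have different $j$, this follows because $\psi$ is odd and $\psi'$ is even. If they have the same $j$ and different $k$, one of the factors $\chi$ is centered and independent of all the others.

The squared norm of $\psi(\xi_j)\chi_k$ is $I^3\gamma^2$ for $j\ne k$ and at most $C$ for $j=k$. Since $H_{jj}\le1/d$,
$$W\|\Xi\|_2^2=\gamma^2q+O(d^{-2}).$$
By (20) and (21), $\sqrt L$ differs from $\sqrt W\|\Xi\|_2$ by at most $C/d$. Hence $|\sqrt L-\gamma\sqrt q|\le C/d$. Squaring and using $q\le1/d$ gives the last statement. $\square$
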